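\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Does DYS-Net Fit Its Data?\\ Global Convergence, Truncation Depth and Dihedral Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
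A network that predicts the costs of a linear program can be trained from observed solutions by regularizing the program and differentiating through it. Even after regularization, the loss has a plateau at every wrong vertex, so guarantees of descent or stationarity do not say whether training succeeds. We ask when DYS-Net, which combines Davis-Yin splitting with Jacobian-free backpropagation (JFB), reaches zero loss. We prove that JFB crosses all plateaus: for a well-conditioned predictor it converges to zero loss at a linear rate, on every polytope and from every initialization, without contractivity or constraint qualifications. Differentiating through the last $k$ iterations has this property if and only if $k\le2$ or $\alpha\gamma\ge1$, where $\alpha$ is the splitting step size and $\gamma$ the regularization weight. We then determine when conditioning is unnecessary. On an irredundantly described polytope, a linear predictor fits every linearly independent data set if and only if the polytope is a product of simplices. For shortest paths on grids and for assignments, there are such data sets on which training fails from every initialization in any prescribed ball.
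\end{abstract}

\section{Introduction}

In routing, matching and scheduling, one often observes a context $d$ together with a good decision $x^\star$, but not the costs that made the decision good. Decision-focused learning fits a predictor $w_\Theta(d)$ of these costs so that minimizing $w_\Theta(d)^\top x$ over a polytope $\cC$ reproduces $x^\star$. To obtain derivatives, it is common to follow \citet{wilder} and train with the regularized solution
\begin{equation}\label{eq:qp}
x(w)\triangleq\argmin_{x\in\cC}\ w^\top x+\tfrac\gamma2\|x\|^2 .
\end{equation}
\texttt{DYS-Net} \citep{mckenzie} solves \eqref{eq:qp} by Davis-Yin splitting \citep{davis} and differentiates through the last iteration only. This is Jacobian-free backpropagation, or JFB \citep{fung}. Its existing justification is a comparison with the exact gradient, under the linear independence constraint qualification (LICQ) and a conditioning assumption.

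However, the exact gradient is a poor benchmark here. Every vertex of $\cC$ equals $x(w)$ on an unbounded open set of costs, and as $\gamma\to0$ these sets absorb almost every $w$. On such a plateau the gradient vanishes, whether or not the vertex is the right one. Yet \texttt{DYS-Net} works with very little regularization: in all but one experiment, \citet{mckenzie} select $\gamma=5\times10^{-4}$ for JFB and $\gamma=0.5$ for the exact gradient. This suggests that the bias of JFB is doing useful work. We therefore ask: \emph{for which backward passes, and on which polytopes, does training \texttt{DYS-Net} reach zero loss?}

\paragraph{Contribution} We study backpropagation through the last $k$ iterations, so that JFB is the case $k=1$. Our results are as follows.
\begin{itemize}
\item[$\vartriangleright$] For well-conditioned predictors, JFB converges globally and linearly to zero loss on every polytope. The iteration bound is polynomial for totally unimodular constraints (Theorem~\ref{thm:conv}).
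\item[$\vartriangleright$] With splitting step size $\alpha$, depth $k$ converges on every polytope exactly when $k\le2$ or $\alpha\gamma\ge1$. In all other cases it fails on a shortest path problem with one sample and two routes (Theorem~\ref{thm:depth}).
\item[$\vartriangleright$] Among irredundantly described polytopes, the conditioning assumption can be dropped for linear predictors exactly on products of simplices (Corollary~\ref{cor:class}). The obstruction is an obtuse dihedral angle. On the grid benchmark, it can defeat training even from zero initialization (Corollary~\ref{cor:examples}).
\end{itemize}

\section{Preliminaries}

\paragraph{The Polytope} Let $\cC=\cC_1\cap\cC_2$, where $\cC_1=\{x\in\R^n:Ax=b\}$, $\cC_2=\{x:x\ge0\}$, and $A\in\R^{m\times n}$ has full row rank. We assume that $\cC$ is bounded with diameter $\Delta>0$. Let $P$ be the orthogonal projection onto $\cH\triangleq\operatorname{Null}(A)$, and put $x^\circ\triangleq A^\dagger b$. For $x\in\cC$, let $D_x$ be the diagonal $0$--$1$ matrix that selects the positive coordinates of $x$. The tangent cone
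\[
\cT(x)=\{h\in\cH:(I-D_x)h\ge0\}
\]
is generated by the vectors $v-x$ with $v$ a vertex. Its polar within $\cH$ is the normal cone $\cN(x)$. We represent a cost $w$ by the point $y\triangleq x^\circ-Pw/\gamma\in\cC_1$. Then $x(w)$ is the projection $P_\cC(y)$, that is, the unique $x\in\cC$ with $y-x\in\cN(x)$.

We call $\cC$ \emph{indecomposable} if it is not affinely isomorphic to a product of two polytopes of positive dimension. Its description is \emph{irredundant} if the inequalities $x_j\ge0$ define $n$ distinct facets. Relative interiors are denoted by $\ri$.

\paragraph{The Forward and Backward Passes} Fix $\gamma>0$ and $\alpha\in(0,2/\gamma)$, and set $\beta\triangleq1-\alpha\gamma\in(-1,1)$. The forward pass iterates
\[
T(z)=z-P_{\cC_2}(z)+P_{\cC_1}\big((1+\beta)P_{\cC_2}(z)-z-\alpha w\big).
\]
The iterates converge to a fixed point $z$, and $x=P_{\cC_2}(z)$ equals $x(w)$ \citep{davis,mckenzie}. With the usual convention $\mathrm{ReLU}'(0)=0$, the derivatives at this point are
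\[
\partial_zT=I-D_x-P+(1+\beta)PD_x,\qquad \partial_wT=-\alpha P .
\]
The backward pass of \emph{depth $k$} freezes $z$, applies $T$ another $k$ times, and differentiates $P_{\cC_2}$ of the result. It thus replaces $\partial x/\partial w$ by
\begin{equation}\label{eq:Z}
-\alpha D_xZ_k,\qquad Z_k\triangleq\sum_{l=0}^{k-1}(\partial_zT)^lP .
\end{equation}

\paragraph{Losses and Training Data} The data are pairs $(d_i,x_i^\star)$ with $x_i^\star\in\cC$, for $i=1,\dots,N$. Write $y_i$ and $x_i$ for the points associated with the cost $w_\Theta(d_i)$. The training loss is
\[
\cL(\Theta)\triangleq\tfrac12\sum_i\|x_i-x_i^\star\|^2 .
\]
\emph{Training} means full-batch gradient descent on $\cL$ with constant learning rate $\eta>0$, an exact forward pass, and the substitution \eqref{eq:Z}. It \emph{fits} the data if $\cL(\Theta_t)\to0$. The analysis also uses the SparseMAP loss \citep{niculae,blondel}, which the algorithm never evaluates:
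\[
\cF(\Theta)\triangleq\tfrac12\sum_i\big(\|y_i-x_i^\star\|^2-\|y_i-x_i\|^2\big).
\]
The \emph{linear predictor} is $w_\Theta(d)=\Theta d$. This includes training the last layer of a network. A data set is \emph{independent} if its Gram matrix $K=(d_i^\top d_{i'})_{i,i'}$ is positive definite. The linear predictor can then attain zero loss, by taking $\Theta d_i=-\gamma x_i^\star$.

\section{Related Works}

\paragraph{Truncated Backpropagation} The error and descent properties of truncated derivatives are studied by \citet{shaban}, \citet{geng}, \citet{fung} and \citet{bolte} for contractive iterations. \citet{mckenzie} recover a contractive Jacobian for $T$ from LICQ. For optimal control problems, \citet{gelphman} prove that stochastic JFB approaches stationarity under contractivity, conditioning and variance assumptions. For polyhedral projection layers, \citet{yang} prove that training with an exact generalized Jacobian has critical cluster points. Conclusions of these kinds allow training to end on any plateau of $\cL$. Theorem~\ref{thm:conv} uses a conditioning assumption of the type introduced by \citet{fung}, but concludes global optimality.

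\paragraph{Plateaus and Surrogate Gradients} \citet{veviurko} and \citet{mandi} show that zero gradients survive quadratic regularization, and respond by changing the Jacobian or the loss. \citet{sahoo} replace the Jacobian of a solver by a projected negative identity, and show that identity updates to a free cost vector reach a solution with smaller linearized loss when one exists. The idea that a surrogate gradient may minimize a second, perceptron-type loss appears in \citet{mihaylova}, and we borrow it. In our setting the update is masked by the support of the current prediction, so it is discontinuous and is not the gradient of $\cF$. All of our results concern the effect of this mask.

\paragraph{Polyhedral Geometry} Our rates involve the condition number of \citet{stewart} and \citet{vavasis},
\[
\chi\triangleq\max_B\|A_B^{-1}A\|,
\]
where $B$ ranges over the column bases of $A$ and $\|\cdot\|$ is the spectral norm. If $A$ is totally unimodular, then $A_B^{-1}A$ has entries in $\{0,\pm1\}$, so $\chi\le n$. The oscillation behind Theorem~\ref{thm:depth} is the spiraling familiar from Douglas--Rachford splitting for two subspaces \citep{bauschke}. Finally, we use a theorem of \citet{coxeter}: \emph{a bounded Euclidean polytope whose dihedral angles are all at most $\pi/2$ is a product of simplices.}

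\section{Training DYS-Net}

This section states the results and explains the main ideas. Complete proofs are in Appendix~\ref{app}.

\paragraph{The Update} At every depth, the backward pass applies a polynomial in the symmetric matrix $S_x\triangleq PD_xP$ to the residual.

\begin{lemma}\label{lem:poly}
Define $\phi_0=0$, $\phi_1(s)=s$ and $\phi_{k+1}(s)=s\big((1+\beta)\phi_k(s)-\beta\phi_{k-1}(s)\big)$. The depth-$k$ substitute for $\nabla_w\frac12\|x(w)-x^\star\|^2$ is $\alpha\,\phi_k(S_x)(x^\star-x)$.
\end{lemma}

The recursion gives $\phi_k(1)=(1-\beta^k)/(1-\beta)>0$. We normalize by setting
\[
\psi\triangleq\phi_k/\phi_k(1),\qquad u(x,x^\star)\triangleq\psi(S_x)(x^\star-x),\qquad \tau\triangleq\eta\alpha\phi_k(1)/\gamma .
\]
Write $u_i=u(x_i,x_i^\star)$, and let $x,x^\star,y,u$ also denote the vectors stacked over all samples. For the linear predictor, one training step is
\begin{equation}\label{eq:dyn}
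y^+=y+\tau Ku,\qquad\text{where }(Ku)_i=\sum_{i'}K_{ii'}u_{i'} .
\end{equation}
The first polynomials are $\phi_2=(1+\beta)s^2$ and $\phi_3=s^2\big((1+\beta)^2s-\beta\big)$. The negative coefficient in $\phi_3$ motivates a definition.

\begin{definition}
The pair $(k,\alpha)$ is \emph{admissible} if $k\le2$ or $\alpha\gamma\ge1$.
\end{definition}

\paragraph{Crossing the Plateaus} The mask $D_x$ discards the error in every coordinate that the prediction sets to zero. Nevertheless, a fixed fraction of the residual always survives.

\begin{lemma}\label{lem:mask}
For all $x,x^\star\in\cC$, we have $\|x-x^\star\|\le\chi\,\|D_x(x-x^\star)\|$.
\end{lemma}

For admissible pairs, it follows that $u$ makes a uniformly acute angle with $x^\star-x$, which is the negative gradient of $\cF$ with respect to $y$. So $\cF$ keeps decreasing while $\cL$ is flat. To state the consequence, let $J(\Theta)$ be the Jacobian of $\Theta\mapsto(Pw_\Theta(d_i))_{i}\in\cH^N$, and let $\delta$ be the smallest positive entry of any label. Binary labels have $\delta=1$.

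\begin{theorem}\label{thm:conv}
Let $(k,\alpha)$ be admissible. Suppose $J$ is $L_J$-Lipschitz and, for all $\Theta$, the eigenvalues of $JJ^\top$ on $\cH^N$ lie in $[\lambda,\Lambda]$, where
\[
\mu\triangleq\frac{\Lambda+\lambda}2-\chi^k\,\frac{\Lambda-\lambda}2>0 .
\]
Put $L\triangleq\Lambda+\gamma L_J\sqrt N\Delta$. For every $0<\tau\le\mu/(L\Lambda)$, every $\Theta_0$ and every $t\ge0$,
\[
\cL(\Theta_t)\le\cF(\Theta_t)\le\frac{\delta^2}2\exp\Big(\frac{2\cF(\Theta_0)}{\delta^2}-\frac{\tau\mu}{\chi^{2k}}\,t\Big).
\]
\end{theorem}

For the linear predictor, $L_J=0$ and $\lambda,\Lambda$ can be taken as the extreme eigenvalues of $K$. The hypothesis therefore holds for one nonzero context and for orthonormal contexts. It also holds for independent standard Gaussian contexts in dimension $p\ge16\chi^{2k}N$, with probability at least $1-2e^{-N/2}$. Indeed, with that probability the singular values of the context matrix lie within $2\sqrt N$ of $\sqrt p$ \citep{davidson}.

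\paragraph{The Role of Depth} Admissibility cannot be relaxed, even for a single sample.

\begin{theorem}\label{thm:depth}
If $(k,\alpha)$ is not admissible, there is a shortest path problem with two routes, and a labeled route $x^\star$, with the following property. If the linear predictor is trained on this one sample and initially predicts the other route, then it predicts the other route forever, for every learning rate.
\end{theorem}

Here the update points directly away from the label. With the values $\alpha=0.05$ and $\gamma=5\times10^{-4}$ of \citet{mckenzie}, depths one and two are admissible and no other depth is.

\paragraph{The Role of the Polytope} We next ask whether the conditioning assumption is needed. On some polytopes it is not.

\begin{theorem}\label{thm:simplex}
Let $(k,\alpha)$ be admissible, and suppose the rows of $A$ are nonnegative with disjoint supports. Then the linear predictor fits every independent data set, from every initialization and for every $0<\tau\le1/\|K\|$. Moreover,
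\[
\sum_{t\ge0}\cL(\Theta_t)\le\frac{\chi^{2k}}{2\tau}\,\ip{y^0-x^\star}{K^{-1}(y^0-x^\star)} .
\]
\end{theorem}

On these polytopes $u_i$ always lies in $\cT(x_i)$, which permits an argument in the style of the perceptron theorem \citep{novikoff}. Where two facets meet at an obtuse angle, $u_i$ can instead point out of the polytope. One such sample is harmless by Theorem~\ref{thm:conv}. However, correlated samples can cancel every part of its update except a push along an outward normal.

\begin{theorem}\label{thm:fail}
Let $(k,\alpha)$ be admissible. Suppose $\cC$ contains a strictly positive point, is indecomposable, and is not a simplex.
\begin{enumerate}
\item[(a)] There are an independent data set with at most $(\dim\cC)^2$ samples, all labeled by vertices, and a nonempty open set of initializations of the linear predictor, such that for every $0<\tau\le1/\|K\|$,
\begin{equation}\label{eq:fail}
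\liminf_{t\to\infty}\cL(\Theta_t)>0\qquad\text{and}\qquad x_1^\star\notin\argmin_{x\in\cC}\,w_{\Theta_t}(d_1)^\top x\ \text{ for all large }t .
\end{equation}
\item[(b)] Suppose also that $A^\dagger b>0$. For every $R>0$ there is an independent data set, labeled by vertices, such that \eqref{eq:fail} holds for every $\|\Theta_0\|\le R$ and every $0<\tau\le1/\|K\|$. The number of samples and the context dimension do not depend on $R$.
\end{enumerate}
\end{theorem}

The second assertion in \eqref{eq:fail} shows that using an exact solver at test time does not repair the error. Together, the two theorems give a classification.

\begin{corollary}\label{cor:class}
Let $(k,\alpha)$ be admissible and let the description of $\cC$ be irredundant. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cC$ is affinely isomorphic to a product of simplices.
\item[(ii)] The linear predictor fits every independent data set, from every initialization, for all $0<\tau\le1/\|K\|$.
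\item[(iii)] For every independent data set labeled by vertices and every initialization, the linear predictor fits the data for some $0<\tau\le1/\|K\|$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:fix}
At a fixed point, $x$ also equals $P_{\cC_1}((1+\beta)P_{\cC_2}(z)-z-\alpha w)$. If the layer returns this expression with $z$ frozen, its output is unchanged and its derivative becomes $-\alpha P$. This is the projected identity rule of \citet{sahoo}, and training becomes gradient descent on $\cF$. Now $u_i=x_i^\star-x_i\in\cT(x_i)$, so the proof of Theorem~\ref{thm:simplex} applies on every polytope. Thus the failure in Theorem~\ref{thm:fail} is caused by the choice of which projection to read the output from.
\end{remark}

\section{Examples}

\subsection{Shortest Path Prediction}

Consider corner-to-corner paths in the $\ell\times\ell$ grid, with its $n=2\ell(\ell-1)$ edges directed right and down. LICQ fails at every path, since a path has $2\ell-2$ positive coordinates and $A$ has rank $\ell^2-1$. Theorem~\ref{thm:conv} still applies, with $\chi\le n$ and $\delta=1$. Take JFB, the linear predictor, orthonormal contexts, $\tau=1$ and $\Theta_0=0$. Then $\cF(\Theta_0)\le N(\ell-1)$, so $\cF(\Theta_t)<1/4$ for all $t\ge2N\ell n^2$, whatever the value of $\gamma$.

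From then on, each label is the unique shortest path for its predicted cost. To see this, suppose another path $v$ costs no more than $x_i^\star$. All paths have the same norm, so $\|y_i-v\|\le\|y_i-x_i^\star\|$. Comparing $x_i$ with the midpoint of $v$ and $x_i^\star$ gives $\cF\ge\|v-x_i^\star\|^2/8\ge1/4$.

\subsection{Correlated Contexts}

Without control on the correlations between contexts, this guarantee is lost.

\begin{corollary}\label{cor:examples}
For every $\ell\ge3$, both parts of Theorem~\ref{thm:fail} apply to shortest paths in the $\ell\times\ell$ grid and to the $\ell\times\ell$ assignment problem.
\end{corollary}

\section{Conclusions}

The bias of JFB carries \texttt{DYS-Net} across the plateaus on which the exact gradient vanishes. We have determined the truncation depths that share this property, and the irredundant polytopes on which it survives arbitrary correlations between independent samples. These results assume an exact forward pass, full-batch steps, and costs and labels on all coordinates of the standard form. They concern interpolation, so they do not cover benchmarks with many more samples than features. That regime remains open, as does the question of whether Theorem~\ref{thm:fail}(b) needs the hypothesis $A^\dagger b>0$.

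\appendix
\section{Proofs}\label{app}

\subsection{The Update}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Drop the subscript $x$. Direct multiplication gives
\[
P\,\partial_zT=\beta PD,\qquad PD\,\partial_zT=S\big((1+\beta)PD-P\big).
\]
Let $X_k=PDZ_k$, so that $X_0=0$ and $X_1=S$. Since $Z_{k+1}=(\partial_zT)Z_k+P$, the first identity gives $PZ_k=\beta X_{k-1}+P$ for $k\ge1$. The second then gives
\[
X_{k+1}=S\big((1+\beta)X_k-PZ_k\big)+S=S\big((1+\beta)X_k-\beta X_{k-1}\big).
\]
Thus $X_k=\phi_k(S)$, which is symmetric. As $x-x^\star\in\cH$, the substitute gradient is $-\alpha Z_k^\top DP(x-x^\star)=\alpha\phi_k(S)(x^\star-x)$.
\end{proof}

Since $\psi(1)=1$, we have the following fact, which is used repeatedly:
\begin{equation}\label{eq:face}
\psi(S_x)h=h\qquad\text{whenever }h\in\cH\text{ and }\supp h\subseteq\supp x .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $r=x-x^\star$ and $g=(I-D_x)x^\star\ge0$. Then $r=D_xr-g$ and $Ag=AD_xr$. The polyhedron $\{g'\ge0:Ag'=AD_xr\}$ has the same recession cone as $\cC$, so it is bounded. Hence $g$ is a convex combination of its vertices. Each vertex has the form $\Pi_BD_xr$ for a basis $B$, where $\Pi_Bh$ equals $A_B^{-1}Ah$ on $B$ and zero elsewhere. So $r$ is a convex combination of vectors $(I-\Pi_B)D_xr$. With $W=A_B^{-1}A_{B^c}$ we have $(I-\Pi_B)h=(-Wh_{B^c},h_{B^c})$, and therefore
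\[
\|I-\Pi_B\|^2=1+\|W\|^2=\|A_B^{-1}A\|^2\le\chi^2 .\qedhere
\]
\end{proof}

Two auxiliary lemmas prepare for the convergence results. Both use the stacked residual $r=x-x^\star$, for which $\cL=\frac12\|r\|^2$.

\begin{lemma}\label{lem:angle}
If $(k,\alpha)$ is admissible, then $\psi$ is a convex combination of $s,s^2,\dots,s^k$. Moreover, $q\triangleq-\ip ru$ satisfies $\|u\|^2\le q$ and $\|r\|^2\le\chi^{2k}q$.
\end{lemma}

\begin{proof}
For $k\le2$ we have $\psi=s^k$. For $-1<\beta\le0$, the recursion preserves nonnegativity of coefficients. This proves the first claim. Hence $\psi^2\le\psi$ and $s^k\le\psi(s)$ on $[0,1]$, which contains the spectrum of $S_x$. The first inequality gives $\|u\|^2\le q$. For a sample with $r_i\ne0$, the second inequality, Jensen's inequality and Lemma~\ref{lem:mask} give
\[
\frac{\ip{r_i}{\psi(S_{x_i})r_i}}{\|r_i\|^2}\ge\Big(\frac{\ip{r_i}{S_{x_i}r_i}}{\|r_i\|^2}\Big)^k=\Big(\frac{\|D_{x_i}r_i\|}{\|r_i\|}\Big)^{2k}\ge\chi^{-2k}.
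\]
Multiply by $\|r_i\|^2$ and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:fy}
The gradient of $\cF$ with respect to $y$ is $r$, and $\min\{\cF,\delta^2/2\}\le\cL\le\cF$.
\end{lemma}

\begin{proof}
The gradient of $\frac12\|y_i-P_\cC(y_i)\|^2$ is $y_i-x_i$, which gives the first claim. Expanding the squares gives $\cF=\cL+\sum_i\ip{y_i-x_i}{r_i}$. Each term of the sum is nonnegative, since $y_i-x_i\in\cN(x_i)$ and $-r_i\in\cT(x_i)$. If $\cL<\delta^2/2$, then $\|r_i\|<\delta$ for each $i$, so $\supp x_i^\star\subseteq\supp x_i$. Then also $r_i\in\cT(x_i)$, each term vanishes, and $\cF=\cL$.
\end{proof}

\subsection{Convergence and Depth}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
A training step is $\Theta^+=\Theta-\gamma\tau J^\top u$, while $\nabla\cF=-J^\top r/\gamma$. The residual has norm at most $\sqrt N\Delta$ and is $(\sqrt\Lambda/\gamma)$-Lipschitz in $\Theta$. Thus $\nabla\cF$ is $(L/\gamma^2)$-Lipschitz, and
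\[
\cF(\Theta^+)\le\cF(\Theta)+\tau\ip r{JJ^\top u}+\tfrac12\tau^2L\Lambda\|u\|^2 .
\]
Lemma~\ref{lem:angle} gives $\|r\|\|u\|\le\chi^kq$, so
\[
\ip r{JJ^\top u}\le-\frac{\Lambda+\lambda}2\,q+\frac{\Lambda-\lambda}2\|r\|\|u\|\le-\mu q .
\]
Put $c=\tau\mu\chi^{-2k}$. Using $\|u\|^2\le q$ and $\tau L\Lambda\le\mu$, we obtain
\[
\cF(\Theta^+)\le\cF(\Theta)-\tfrac12\tau\mu q\le\cF(\Theta)-c\,\cL(\Theta).
\]
By Lemma~\ref{lem:fy}, the numbers $a_t=2\cF(\Theta_t)/\delta^2\ge0$ satisfy $a_{t+1}\le a_t-c\min\{a_t,1\}$. Let $f(a)=a$ for $a\le1$ and $f(a)=e^{a-1}$ for $a\ge1$, so that $a\le f(a)\le e^{a-1}$ for all $a\ge0$. In each of the cases $a_t\le1$ and $a_t\ge1$ we get $f(a_{t+1})\le e^{-c}f(a_t)$. Hence $a_t\le e^{a_0-ct}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Here $k\ge3$ and $0<\beta<1$. For $\theta\in(0,\pi/2)$, let $s=4\beta\cos^2\theta/(1+\beta)^2\in(0,1)$. The recursion for $\phi_k(s)$ has characteristic roots $\sqrt{\beta s}\,e^{\pm\mathrm i\theta}$, so
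\[
\phi_k(s)=s\,(\beta s)^{(k-1)/2}\,\frac{\sin k\theta}{\sin\theta}.
\]
This is negative on the nonempty interval $\pi/k<\theta<\min\{2\pi/k,\pi/2\}$. Thus $\psi(s)<0$ for some rational $s=n_1/(n_1+n_2)$ with $n_1,n_2$ positive integers.

Take two internally disjoint directed routes with $n_1$ and $n_2$ edges. Let $v$ and $x^\star$ be their respective incidence vectors. Then $\cC$ is the segment $[v,x^\star]$, and $\cH$ is spanned by $v-x^\star$. On this line, $S_v$ is multiplication by $\|D_v(v-x^\star)\|^2/\|v-x^\star\|^2=s$. Therefore $u(v,x^\star)=|\psi(s)|(v-x^\star)\in\cN(v)$. By \eqref{eq:dyn}, $y-v\in\cN(v)$ implies $y^+-v\in\cN(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
The rows $a_l^\top$ of $A$ are orthogonal, so $I-P=\sum_la_la_l^\top/\|a_l\|^2$ is entrywise nonnegative. For $h\in\cT(x)$ we have $S_xh=D_xh+(I-P)(I-D_x)h$, and hence
\[
(I-D_x)S_xh=(I-D_x)(I-P)(I-D_x)h\ge0 .
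\]
So $S_x$ maps $\cT(x)$ into itself. By Lemma~\ref{lem:angle}, so does $\psi(S_x)$. Thus $u_i\in\cT(x_i)$ for every sample, and
\[
\ip{y-x^\star}u=\ip{y-x}u+\ip ru\le-q .
\]
Let $V=\ip{y-x^\star}{K^{-1}(y-x^\star)}$. By \eqref{eq:dyn} and Lemma~\ref{lem:angle},
\[
V^+=V+2\tau\ip{y-x^\star}u+\tau^2\ip u{Ku}\le V-\tau q\le V-2\tau\chi^{-2k}\cL .
\]
Summing over $t$ completes the proof.
\end{proof}

\subsection{Data Sets That Are Not Fitted}

Throughout this subsection we assume the hypotheses of Theorem~\ref{thm:fail}. In particular, $\cC$ has affine hull $\cC_1$ and $\dim\cH\ge2$. We first find an update that points outward, then complete it to a data set, and then show that the resulting trap is stable.

\begin{lemma}\label{lem:ridge}
There are $\bar x_1\in\cC$, a vertex $x_1^\star$ and $\nu_1\in\ri\cN(\bar x_1)$ with $\ip{\nu_1}{u(\bar x_1,x_1^\star)}>0$. The vertex $x_1^\star$ is not in the smallest face containing $\bar x_1$.
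\end{lemma}

\begin{proof}
Let $p_j=Pe_j$. Every facet has some $p_j$ as an inner normal, and
\[
S_xh=h-\sum_{j:\,x_j=0}\ip{p_j}h\,p_j\qquad(h\in\cH).
\]
Since $\cC$ is not a product of simplices, Coxeter's theorem gives two facets that meet in a face of codimension two at an obtuse angle. Their inner normals $a,a'\in\{p_j\}$ satisfy $\ip a{a'}>0$. Let $\bar x_1$ be in the relative interior of this face, and put $S=S_{\bar x_1}$. Then $\cN(\bar x_1)=-\operatorname{cone}\{a,a'\}$, so $p_j\in\operatorname{cone}\{a,a'\}$ whenever the $j$th coordinate of $\bar x_1$ is zero. In particular, $S$ preserves the plane $E=\operatorname{span}\{a,a'\}$.

Choose $h\in E$ with $\ip ah=0$ and $\ip{a'}h>0$. Then $h\in\cT(\bar x_1)$, and
\[
\ip a{Sh}=-\sum_{j:\,(\bar x_1)_j=0}\ip{p_j}h\ip{p_j}a\le-\ip{a'}h\ip{a'}a<0 .
\]
So $S|_E$ is not scalar, and has eigenvalues $0\le s_1<s_2\le1$. On $E$ we can write $\psi(S)=c_0I+c_1S$, where $c_1=(\psi(s_2)-\psi(s_1))/(s_2-s_1)$ is positive by Lemma~\ref{lem:angle}. Hence $\ip{-a}{\psi(S)h}>0$.

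Since $h$ is a nonnegative combination of vectors $v-\bar x_1$ with $v$ a vertex, some vertex $x_1^\star$ has $\ip{-a}{u(\bar x_1,x_1^\star)}>0$. Take $\nu_1=-a-\epsilon a'$ with $\epsilon>0$ small. If $x_1^\star$ were in the face, \eqref{eq:face} would give $u(\bar x_1,x_1^\star)=x_1^\star-\bar x_1\perp\nu_1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:gram}
After a positive rescaling of $\nu_1$, the triple of Lemma~\ref{lem:ridge} extends to triples $(\bar x_i,x_i^\star,\nu_i)$, for $1\le i\le N\le(\dim\cH)^2$, with $\bar x_i\in\cC$, $x_i^\star$ a vertex and $\nu_i\in\ri\cN(\bar x_i)$, such that the following holds. With $\bar u_i=u(\bar x_i,x_i^\star)$, some symmetric positive definite $N\times N$ matrix $K$ satisfies $K\bar u=\nu$.
\end{lemma}

\begin{proof}
For each facet $G$, fix $x_G\in\ri G$ and an outer normal $\nu_G\in\cH$. For a vertex $v$ of $G$, \eqref{eq:face} gives $u(x_G,v)=v-x_G$. These vectors positively span $\cH\cap\nu_G^\perp$. Hence the convex cone $\mathcal W$ generated by all the operators $u(x_G,v)\nu_G^\top$ on $\cH$ is a linear space.

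An operator $Q$ on $\cH$ is orthogonal to $\mathcal W$ in the trace inner product if and only if every $\nu_G$ is an eigenvector of $Q$. The normals span $\cH$, so such a $Q$ is diagonalizable. Suppose it is not scalar. Then $\cH=E_1\oplus E_2$, where $E_1$ is one eigenspace, $E_2\ne0$ is the sum of the others, and each $\nu_G$ lies in $E_1$ or $E_2$. The two orthogonal projections define an isomorphism $\cH\to E_1\times E_2$ under which each facet inequality involves only one factor. This contradicts indecomposability. So $Q$ is scalar, and $\mathcal W$ consists of all operators with trace zero.

Rescale $\nu_1$ so that $\ip{\nu_1}{\bar u_1}=\dim\cH$. Then $I_\cH-\bar u_1\nu_1^\top\in\mathcal W$. By Carath\'eodory's theorem, this operator is a positive combination of at most $(\dim\cH)^2-1$ generators. Absorbing the coefficients into the normals gives triples with $\sum_i\bar u_i\nu_i^\top=I_\cH$.

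In an orthonormal basis of $\cH$, let $U$ and $V$ have rows $\bar u_i^\top$ and $\nu_i^\top$. Then $U^\top V=V^\top U=I$. The matrix
\[
K=VV^\top+(I-UU^\dagger)
\]
is positive semidefinite and satisfies $KU=V$. If $c^\top Kc=0$, then $c=Uh$ for some $h$, and $0=V^\top c=h$. So $K$ is positive definite.
\end{proof}

\begin{lemma}\label{lem:trap}
For the labels and the matrix $K$ of Lemma~\ref{lem:gram}, there are $\epsilon_0>0$ and a nonempty relatively open set $\Omega\subset\cC_1^N$ with the following property. Suppose $y^0\in\Omega$, $0<\sigma\le1/\|K\|$, and
\[
y^{t+1}=y^t+\sigma(Ku^t+e^t),\qquad e^t\in\cH^N,\quad\|e^t\|\le\epsilon_0 .
\]
Then $\inf_t\|x_1^t-x_1^\star\|>0$ and $\ip{y_1^t}{\bar x_1-x_1^\star}\to+\infty$.
\end{lemma}

\begin{proof}
Let $G$ be the face of $\cC^N$ with $\bar x\in\ri G$. Let $\cE$ be its direction space, $\Pi$ the orthogonal projection onto $\cE$, and $\cE^\perp$ the orthogonal complement in $\cH^N$. The cone $\cN=\prod_i\cN(\bar x_i)$ spans $\cE^\perp$, and $\nu\in\ri\cN$. Choose $\rho>0$ so small that $\bar x+\xi\in\ri G$ for all $\xi\in\cE$ with $\|\xi\|\le\rho$, and that
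\[
\mathcal B\triangleq\{\nu+\zeta:\zeta\in\cE^\perp,\ \|\zeta\|\le2\|K\|\rho\}\subset\ri\cN .
\]
Let $\lambda$ be the smallest eigenvalue of $K$. Put $\epsilon_0=\lambda\rho/2$ and
\[
\Omega=\{\bar x+\xi+\zeta:\ \xi\in\cE,\ \|\xi\|<\rho,\ \zeta\in\ri\cN\}.
\]
For $y=\bar x+\xi+\zeta\in\Omega$, the prediction is $x=\bar x+\xi$, which has the same support as $\bar x$. By \eqref{eq:face}, $u=\bar u-\xi$, so $Ku=\nu-K\xi$. One step therefore gives
\[
\xi^+=(I-\sigma\Pi K)\xi+\sigma\Pi e,\qquad\zeta^+=\zeta+\sigma\big(\nu+(I-\Pi)(e-K\xi)\big).
\]
On $\cE$, the operator $\Pi K$ is symmetric with spectrum in $[\lambda,\|K\|]$. Thus $\|\xi^+\|\le(1-\sigma\lambda)\rho+\sigma\epsilon_0<\rho$. Also $\zeta^+\in\zeta+\sigma\mathcal B\subset\ri\cN$. So the iterates stay in $\Omega$.

In particular, $x_1^t$ stays in the smallest face containing $\bar x_1$, which has positive distance from $x_1^\star$. Since $x_1^\star$ is outside that face, the functional $\zeta\mapsto\ip{\zeta_1}{\bar x_1-x_1^\star}$ is positive on $\ri\cN$. It has a positive minimum on the compact set $\mathcal B$, so it grows linearly along $\zeta^t$. As $\xi^t$ is bounded, the second claim follows.
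\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(a)]
Take contexts $d_i$ with the Gram matrix $K$ of Lemma~\ref{lem:gram}. The affine map $\Theta\mapsto y$ is onto $\cC_1^N$, so the preimage of $\Omega$ is nonempty and open. Apply Lemma~\ref{lem:trap} with $\sigma=\tau$ and $e^t=0$. Its conclusions give \eqref{eq:fail}, because
\[
\ip{y_1}{\bar x_1-x_1^\star}=\gamma^{-1}w_\Theta(d_1)^\top(x_1^\star-\bar x_1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(b)]
We add samples that are learned quickly and that drag the original samples into $\Omega$. Rescaling all contexts by $a>0$, with $\Theta$ replaced by $\Theta/a$ and $\tau$ by $\tau/a^2$, changes neither the iterates $y^t$ nor the step size condition. It therefore suffices to prove the claim for one $R>0$.

\emph{Step 1: the data.} Keep $d_i$, $x_i^\star$ and $K$ from part (a), and fix $\hat y\in\Omega$. Below, $v$ ranges over the vertices of $\cC$. Since the vectors $v-x^\circ$ span $\cH$, we can write
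\[
\hat y_i=x^\circ+\sum_vc_{iv}(v-x^\circ).
\]
Put $\bar c=\sum_{i,v}|c_{iv}|$ and $\Gamma=\bar c\Delta+2$, and fix $\kappa>\bar c(\Delta+2\Gamma)/\epsilon_0$. Let $M$ be a large integer. Take orthonormal vectors $f_v$ and $f_{vl}$, for $1\le l\le M$, orthogonal to all $d_i$. The new data set consists of
\[
\Big(\sqrt\kappa\,d_i+\sum_vc_{iv}f_v,\ x_i^\star\Big)\ \text{ for all }i,\qquad\big(f_v+f_{vl},\ v\big)\ \text{ for all }v,l .
\]
It is independent. Its Gram matrix has norm at least $\max\{\kappa\|K\|,M+1\}$, as its principal submatrices show. So every permitted $\tau$ satisfies $\kappa\tau\le1/\|K\|$ and $h\triangleq(M+1)\tau\le1$.

Let $\omega_i$, $\theta_v$, $\theta_{vl}$ be the images of $\sqrt\kappa\,d_i$, $f_v$, $f_{vl}$ under $-P\Theta/\gamma$. Then
\[
y_i=x^\circ+\omega_i+\sum_vc_{iv}\theta_v,\qquad y_{vl}=x^\circ+\theta_v+\theta_{vl}.
\]
With $\omega$, $y$ and $u$ stacked over the original samples only, a training step is
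\begin{equation}\label{eq:aux}
\omega^+=\omega+\kappa\tau Ku,\qquad\theta_v^+=\theta_v+\tau\Big(\sum_lu_{vl}+\sum_ic_{iv}u_i\Big),\qquad\theta_{vl}^+=\theta_{vl}+\tau u_{vl}.
\end{equation}
Each $u_i$ and $u_{vl}$ has norm at most $\Delta$. Choose $R$ so that $\|\Theta_0\|\le R$ forces all of $\omega_i^0,\theta_v^0,\theta_{vl}^0$ to have norm at most $1/M$. In what follows, $o(1)$ refers to $M\to\infty$, uniformly in $\tau$ and $\Theta_0$.

\emph{Step 2: the added samples.} Call a time \emph{regular} if $\supp v\subseteq\supp x_{vl}$ for all $v,l$. At a regular time, $u_{vl}=v-x_{vl}$ by \eqref{eq:face}. We show by induction that, for large $M$, all times are regular. Suppose all times before $t$ are regular.

For $a\in[0,1]$, the map $\Phi_a(y)=y+a(v-P_\cC(y))$ is nonexpansive, because $I-P_\cC$ is. By \eqref{eq:aux}, $y_{vl}^+-y_{vl'}^+=\Phi_\tau(y_{vl})-\Phi_\tau(y_{vl'})$. So $\|y_{vl}-y_{vl'}\|\le2/M$ up to time $t$. Before time $t$ we thus have $\|\sum_{l'}u_{vl'}-Mu_{vl}\|\le2$, and hence
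\begin{equation}\label{eq:pert}
\|y_{vl}^+-\Phi_h(y_{vl})\|\le\Gamma\tau .
\end{equation}
Since $x^\circ\in\cC$, its orbit under $\Phi_h$ is $v+(1-h)^t(x^\circ-v)$. Nonexpansiveness and \eqref{eq:pert} give
\begin{equation}\label{eq:early}
\big\|y_{vl}^t-v-(1-h)^t(x^\circ-v)\big\|\le2/M+\Gamma\tau t .
\end{equation}
At a regular time, the point $x'=(1-h)x_{vl}+hv$ has support inside that of $x_{vl}$. So $\Phi_h(y_{vl})-x'=y_{vl}-x_{vl}\in\cN(x_{vl})\subseteq\cN(x')$, which means that $P_\cC(\Phi_h(y_{vl}))=x'$. By \eqref{eq:pert}, $\|x_{vl}^+-v\|\le(1-h)\|x_{vl}-v\|+\Gamma\tau$, and therefore
\begin{equation}\label{eq:late}
\|x_{vl}^t-v\|\le(1-h)^t\Delta+\Gamma/M .
\end{equation}
Let $t_1=\lceil h^{-1}\log M\rceil$, so that $(1-h)^{t_1}\le1/M$ and $\tau t_1\le(1+\log M)/M$. Use \eqref{eq:early} if $t\le t_1$ and \eqref{eq:late} if $t\ge t_1$. In both cases, $x_{vl}^t$ is within $o(1)$ of the segment $[x^\circ,v]$, uniformly in $t$. Since $x^\circ>0$, the coordinates in $\supp v$ are bounded away from zero on this segment. So time $t$ is regular, and \eqref{eq:early} and \eqref{eq:late} hold for all $t$.

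\emph{Step 3: entering the trap.} At time $t_1$, \eqref{eq:aux} gives $\omega_i=o(1)$ and $\theta_{vl}=o(1)$. By \eqref{eq:early}, $\theta_v=v-x^\circ+o(1)$. Hence $y^{t_1}=\hat y+o(1)$, which lies in $\Omega$ for large $M$.

For $t\ge t_1$, \eqref{eq:late} gives $\|\sum_lu_{vl}\|\le\Delta+\Gamma$, so $\|\theta_v^+-\theta_v\|\le\tau(\Delta+2\Gamma)$. The original samples therefore satisfy
\[
y^+=y+\kappa\tau(Ku+e),\qquad\|e\|\le\bar c(\Delta+2\Gamma)/\kappa\le\epsilon_0 .
\]
Lemma~\ref{lem:trap}, started at time $t_1$ with $\sigma=\kappa\tau$, gives \eqref{eq:fail}.
\end{proof}

\subsection{The Classification and the Examples}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
We first show that every affine product decomposition of $\cC$ splits the coordinates. Suppose $\cC\cong\cC'\times\cC''$, and let $\cH=\cH'\oplus\cH''$ be the corresponding direction spaces. Each facet of a product is parallel to one whole factor. Each coordinate defines a facet, so it vanishes identically on $\cH'$ or on $\cH''$. Thus $\cH'$ and $\cH''$ have disjoint supports, and $\cC$ is the product of two irredundant standard-form polytopes on complementary sets of coordinates. The matrices $P$ and $D_x$ are then block diagonal, so \eqref{eq:dyn} runs separately on each factor.

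Assume (i). Each simplex factor with $n'$ coordinates has $n'$ facets and dimension $n'-1$. It is therefore defined by one equation, whose coefficients can be taken positive because the factor is bounded. Row operations on $(A,b)$ do not change training, so Theorem~\ref{thm:simplex} gives (ii). Clearly (ii) implies (iii).

If (i) fails, split $\cC$ into indecomposable factors. One of them is not a simplex, and by irredundancy its relative interior points are strictly positive. Apply Theorem~\ref{thm:fail}(a) to this factor, and extend the labels by arbitrary vertices of the other factors. Then (iii) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
\emph{Assignment.} For $\ell\ge3$, the polytope of doubly stochastic matrices has dimension $(\ell-1)^2$ and one facet for each of its $\ell^2$ coordinates. So it is irredundant and is not a simplex. The matrix $P=(I-\mathbf1\mathbf1^\top/\ell)^{\otimes2}$ has no zero entries, so the polytope is indecomposable by the preceding proof. Every entry of $x^\circ$ equals $1/\ell$.

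\emph{Grid.} Let $\pi$ be the path along the top row and down the right column. Any other path leaves $\pi$ once and rejoins it once, so the union of the two contains no third path. Hence $\pi$ is adjacent to every other vertex of $\cC$. A product of two polytopes of positive dimension has no such vertex, so $\cC$ is indecomposable. Combining two routes into the node $(2,2)$ with two routes out of it gives four affinely dependent vertices, so $\cC$ is not a simplex.

It remains to show that $x^\circ>0$. Let $E\in\R^{(\ell-1)\times\ell}$ be given by $(Eg)_j=g_j-g_{j+1}$. As $x^\circ$ lies in the row space of the incidence matrix, it is the vector of edge differences of a node potential $g$ satisfying
\[
(E^\top E\otimes I+I\otimes E^\top E)\,g=e_1\otimes e_1-e_\ell\otimes e_\ell .
\]
Its vertical part $f=(E\otimes I)g$ therefore solves
\[
(EE^\top\otimes I+I\otimes E^\top E)\,f=e_1\otimes e_1+e_{\ell-1}\otimes e_\ell .
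\]
This matrix is positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse is thus entrywise positive, and $f>0$. The horizontal part is positive by symmetry.
\end{proof}

\end{document}
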